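# Sharp Error Thresholds for Non Model-Based Recognition Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Moses and Ullman proved that a recognition function for general 3-D point objects cannot tell objects apart, even if it may fail on about 14% of the viewing directions, provided that neighboring objects fail on essentially the same directions. We determine the exact threshold both with and without this stability assumption. With it, 14% can be replaced by any fraction below 100%. Without it, a measurable function whose error rate on each object is at most a constant below 50% gives almost all objects the same label, and this fails at 50%. More generally, the conclusion holds whenever the correct value is more frequent than each single wrong value by a fixed margin $\delta$. It extends to grey level and perspective images when the light direction and the viewpoint have densities.

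We then count the objects on which such a margin must fail. Suppose that objects are Gaussian, views are uniform, and the function separates a fraction $\kappa>0$ of the pairs of objects with margin $\delta$. Then a fraction at least $\kappa\exp(-6/(\kappa\delta^2))$ of the objects lack this margin. The bound does not depend on the number of points, and it applies to Gaussian contours and silhouettes. It holds even if the function is told the viewing direction, and in that generality it cannot be improved to a power of $\delta$.

## 1 Introduction

A non model-based recognition scheme uses one fixed function of the image, whatever objects it has to recognize. If that function takes the same value on all views of every 3-D point object, it is constant (Moses & Ullman 1991, Clemens & Jacobs 1991, Burns *et al.* 1993). Practical functions make mistakes, so it is natural to ask how often a function must be allowed to err before it can make any distinction. This paper answers that question.

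We first fix the terms. An *object* is a list $x=(x_1,\dots,x_n)$ of points in $\mathbb R^3$. For a unit vector $\theta$, let $P_\theta=I-\theta\theta^T$ and $P_\theta x=(P_\theta x_1,\dots,P_\theta x_n)$. A *class* is a connected open subset of $\mathbb R^{3n}$. The set of all objects and a ball around a prototype are both classes.

A *viewing condition* is a random element $\omega$ whose law does not depend on the object. It determines a viewing direction $\theta(\omega)$, and it may also include image rotation, scale, noise and coin tosses. We assume that $\theta(\omega)$ has a density with respect to the uniform probability measure on the sphere. We write $B$ for the essential supremum of this density, so $B=1$ for uniform views.

A *recognition function* is a jointly measurable real function
$$f_\omega(x)=f(\omega,P_{\theta(\omega)}x).$$
Thus $f$ may know the viewing direction and the identity of every point. A measurable function of the binary, scaled orthographic image is a special case, and all our impossibility results apply to it.

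The result we improve is that of Moses & Ullman (1991, Section 3.1 and Appendix 2). They pool the bad viewing directions of all the objects in a small neighborhood. If every object has a neighborhood whose pooled set covers less than about 14% of the sphere, they show that all objects have the same correct value. Pooling is a strong stability assumption, since each object may have very few bad directions while the pooled set is the whole sphere. Moses & Ullman (1998) revisit the problem under relaxed assumptions. We recall that they tolerate errors on up to half of the views, but we have not been able to check the exact statement, and we claim no priority for the number one half itself.

Section 2 shows that, with pooling, the threshold is 100%. Section 3 removes pooling and contains the main result: no function can distinguish sets of objects of positive measure while keeping a fixed margin on almost every object. The error rate may be far above one half, as long as no single wrong value rivals the correct one. In terms of the error rate alone, the threshold is exactly one half. Section 4 gives a quantitative version that is independent of $n$. It covers a model of contours and surfaces, which Moses & Ullman (1991) left for future work. Section 5 treats grey level and perspective images.

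Two known facts lie behind the proof. Averaging over lines gains half a derivative (see Natterer 1986), and a function with half a derivative in $L^2$ cannot jump (see Brezis 2002). Figalli & Jerison (2014) and Azzam *et al.* (2016) combined them to study the marginals of a set. We apply the same principle to the frequencies of the answers of a recognition function. The main technical step is a smoothing estimate for the simultaneous projection of arbitrarily many points, with an absolute constant (Appendix 1).

## 2 Recognition functions with stable errors

In this section the viewing condition is just $\theta$, and $f$ need not be measurable. Each object has a correct value $F(x)$ and a set of bad directions
$$E(x)=\{\theta: f(\theta,P_\theta x)\ne F(x)\}.$$
Following Moses and Ullman, let $\Phi(x,\epsilon)$ be the outer measure of $\bigcup_{|y-x|<\epsilon}E(y)$, normalized so that the sphere has measure 1.

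**Claim 1:** If every object $x$ in a class has an $\epsilon>0$ with $\Phi(x,\epsilon)<1$, then $F$ is constant on the class.

**Proof:** Fix $x$ and $\epsilon$. A great circle has measure zero, so there are three linearly independent directions $\theta_1,\theta_2,\theta_3$ that are good for every object within $\epsilon$ of $x$.

Given $y$, write $y_i-x_i=\sum_{j=1}^3t_{ij}\theta_j$. Pass from $x$ to $y$ in three steps, where step $j$ moves each point $i$ by $t_{ij}\theta_j$. If $y$ is close enough to $x$, all four objects lie within $\epsilon$ of $x$. Step $j$ does not change the projection along $\theta_j$, and $f$ is correct on this projection both before and after the step. Hence $F(y)=F(x)$. So $F$ is locally constant on a connected set. □

The bound is optimal, because $\Phi\le1$ holds for every $f$ and $F$.

## 3 Recognition functions with arbitrary errors

From now on we assume no relation between the bad views of different objects. The preceding argument is no longer available, since the views that two objects share may be exactly those on which the function fails.

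### 3.1 Recognition with a margin

Let $p_a(x)=\Pr[f_\omega(x)=a]$. For $0<\delta\le1$, we say that $x$ *has margin* $\delta$ if some value $a$ satisfies
$$p_a(x)\ge p_b(x)+\delta\qquad\text{for all }b\ne a.$$
This value is the *label* $F(x)$. An object without margin $\delta$ is *$\delta$-ambiguous*.

The set $\{(x,a):p_a(x)>0\}$ is Borel and has countable sections. By the Lusin–Novikov theorem (Kechris 1995, Theorem 18.10) it is a countable union of Borel graphs. The label and the set of ambiguous objects are therefore Borel.

An error rate of at most $D<1/2$ gives margin $1-2D$. A margin is a much weaker requirement, however. A function that is right on 2% of the views, and returns no wrong value on more than 1%, has margin $0.01$.

**Claim 2:** Suppose that every object in a class has a neighborhood in which almost every object has margin $\delta$, where $\delta>0$ may depend on the neighborhood. Then almost all objects in the class have the same label.

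In particular, this holds if $f$ is incorrect with probability at most $D<1/2$ on almost every object in the class.

To prove it we compare objects by the frequencies of their answers. Put
$$d(x,y)^2=\sum_a\big(p_a(x)-p_a(y)\big)^2.$$
If $x$ and $y$ have margin $\delta$ and different labels $a$ and $b$, then $(p_a(x)-p_a(y))+(p_b(y)-p_b(x))\ge2\delta$. Consequently
$$d(x,y)^2\ge2\delta^2.\tag{1}$$

A *Gaussian object* consists of $n$ independent standard Gaussian points of $\mathbb R^3$. Here we also allow $n=\infty$. The following lemma is proved in Appendix 1.

**Lemma:** Let $1\le n\le\infty$ and $B<\infty$. For independent Gaussian objects $X,X'$, put
$$X^{(m)}=X\cos\frac{\pi}{2m}+X'\sin\frac{\pi}{2m},\qquad e_m=\mathbb E\,d(X,X^{(m)})^2.$$
Then every recognition function satisfies $\sum_{m\ge1}e_m\le9B$.

**Proof of Claim 2:** By connectedness, it suffices to treat a ball $U$ of diameter at most 1 in which almost every object has margin $\delta$.

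We may assume $B<\infty$. Indeed, condition on the event that the density at $\theta(\omega)$ is below a level so large that this event has probability at least $1-\delta/4$. Each $p_a(x)$ changes by at most $\delta/4$, so the labels are retained with margin $\delta/2$. We rename this margin $\delta$.

Let $I$ be the Lebesgue measure of the pairs $(x,y)\in U^2$ that have margin $\delta$ and different labels. Let $I_m$ be the measure of those among them with $|x-y|\le1/m$.

Divide the segment from $x$ to $y$ into $m$ equal parts. For almost every pair all the division points have margin $\delta$. If the ends have different labels, so do two consecutive division points. The linear map from $(x,y)$ to a given consecutive pair has determinant $m^{-3n}$. Therefore
$$I\le m^{3n+1}I_m.$$

With $\phi=\pi/(2m)$, the joint density of $(X,X^{(m)})$ is
$$(2\pi\sin\phi)^{-3n}\exp\Big(-\frac{|x|^2}{2}-\frac{|y-x\cos\phi|^2}{2\sin^2\phi}\Big).$$
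We have $1/m\le\sin\phi\le\pi/(2m)$ and $1-\cos\phi\le\sin\phi$. So $|x-y|\le1/m$ implies $|y-x\cos\phi|\le(1+|x|)\sin\phi$. On such pairs in $U^2$ the density is at least $c\,m^{3n}$, where $c>0$ does not depend on $m$. By (1),
$$e_m\ge2\delta^2c\,m^{3n}I_m\ge\frac{2\delta^2c\,I}{m}.$$
Since $\sum e_m$ converges and the harmonic series does not, $I=0$. By Fubini's theorem the label is constant almost everywhere in $U$. □

The words "almost all" cannot be removed. For $n\ge3$, the test "the image points are collinear" recognizes collinear objects, with error probability zero on every object.

### 3.2 The threshold of one half

The next claim shows that the constant $1/2$ is exact, even for functions that see only the image.

**Claim 3:** Let $n\ge3$ and let the views be uniform. There are a two-valued function of the binary image, invariant under similarities of the plane, and an assignment of correct values, with the following properties. The error rate is at most $1/2$ on every object and below $1/2$ on almost every object. Each value is correct on a nonempty open set of objects.

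**Proof:** Let $\varrho$ be the ratio of the smallest to the largest distance between the $n$ image points, with $\varrho=0$ if two of them coincide. Consider the non-collinear objects with distinct points, which form an open set of full measure. There $\varrho(P_\theta x)$ is jointly continuous in $\theta$ and $x$.

Since the sphere is connected, the law of $\varrho(P_\theta x)$ has an interval as its support. It therefore has a unique median $\mu(x)$. The median is continuous, because
$$|\mu(x)-\mu(y)|\le\sup_\theta|\varrho(P_\theta x)-\varrho(P_\theta y)|.$$
It is positive, because $\varrho(P_\theta x)=0$ for only finitely many $\theta$. It tends to zero when $x_2$ approaches $x_1$ and the other points stay fixed. Hence it is not constant.

Choose $t$ strictly between two values of $\mu$ so that $\{\mu=t\}$ has measure zero. This excludes only countably many $t$. Let $f$ be the indicator of $\varrho>t$, and for every object declare a most frequent value of $f$ to be correct. No error rate exceeds $1/2$. By uniqueness of the median, the value 1 has a strict majority where $\mu>t$, and the value 0 has a strict majority where $\mu<t$. □

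## 4 The fraction of ambiguous objects

By Claim 2, a function that distinguishes two sets of positive measure must leave a set of positive measure $\delta$-ambiguous. We now estimate its size.

### 4.1 A bound independent of the number of points

Fix $\delta$. Let $\eta$ be the probability that a Gaussian object is $\delta$-ambiguous. Let $\kappa$ be the probability that two independent Gaussian objects both have margin $\delta$ and have different labels. The number $\kappa$ measures the discrimination power of the function.

**Claim 4:** Let $1\le n\le\infty$ and $B<\infty$. Every recognition function with $\kappa>0$ satisfies
$$\eta\ \ge\ \kappa\,\exp\Big(-\frac{6B}{\kappa\delta^2}\Big).$$

**Proof:** We join two objects by a chain of small rotations, a device of Kindler & O'Donnell (2012). Let
$$Z_j=X\cos\frac{j\pi}{2m}+X'\sin\frac{j\pi}{2m},\qquad 0\le j\le m.$$
The chain runs from $X$ to $X'$. Each $Z_j$ is a Gaussian object, and each consecutive pair has the law of $(X,X^{(m)})$.

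Suppose that the two ends have margin $\delta$ and different labels. Then either one of the $m-1$ interior objects is ambiguous, or some consecutive pair satisfies (1). By Markov's inequality,
$$\kappa\le(m-1)\eta+\frac{m\,e_m}{2\delta^2}.$$
Divide by $m$, sum over $m\le M$, and apply the Lemma:
$$\kappa\ln M\le(M-1)\eta+\frac{9B}{2\delta^2}.$$
Letting $M\to\infty$ shows that $\eta>0$. The choice $M=\lceil\kappa/\eta\rceil$ then gives
$$\ln\frac\kappa\eta\le1+\frac{9B}{2\kappa\delta^2}\le\frac{6B}{\kappa\delta^2},$$
since $\kappa\delta^2\le1\le B$. □

### 4.2 Contours and surfaces

Let $S_0$ be a prototype curve or surface, that is, a continuous map from a compact parameter set into $\mathbb R^3$. Consider its random deformation
$$S(t)=S_0(t)+\sum_{j\ge1}\psi_j(t)X_j.$$
Here $X$ is a Gaussian object with $n=\infty$, and the $\psi_j$ are continuous real functions with $\sum\|\psi_j\|_\infty<\infty$.

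The projected map $P_\theta S$ is determined by $\theta$ and $P_\theta X$. Claim 4 therefore applies, with the same constant, to every measurable function of $P_\theta S$. This includes functions of the image of a wire and of the silhouette of a surface. It does not include drawings with hidden lines removed, since these depend on depth.

### 4.3 A function with few ambiguous objects

One might expect $\eta$ to be at least a power of $\delta$. In the generality of Claim 4 this is false.

**Claim 5:** There is an absolute constant $c>0$ such that, for uniform views, every $n$ and all sufficiently small $\delta$, some two-valued recognition function has
$$\kappa\ge1/3\qquad\text{and}\qquad\eta\le\exp(-c\,\delta^{-1/4}).$$
The function uses the viewing direction and coin tosses.

The construction is in Appendix 2. Thus, for uniform views and small $\delta$, the infimum of $\eta$ subject to $\kappa\ge1/3$ lies between $\frac13\exp(-18\delta^{-2})$ and $\exp(-c\delta^{-1/4})$. We do not determine the exact exponent, nor whether Claim 5 holds for functions that are not told the direction.

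## 5 Grey level and perspective images

Exact invariants are known not to exist for grey level images (Moses & Ullman 1991; see also Chen *et al.* 2000) or for perspective images (Burns *et al.* 1993). We show that allowing errors does not help in either setting.

In the *grey level setting*, point $i$ also carries a vector $v_i\in\mathbb R^3$, its albedo times its unit normal. A class is a connected open subset of $\mathbb R^{6n}$. The viewing condition includes a nonzero light vector $\ell$, and $f$ also receives the intensities $\max(0,\ell\cdot v_i)$. We assume that each of $\theta$ and $\ell/|\ell|$ has a density on the sphere. They need not be independent.

In the *perspective setting*, the camera center $c$ has a density in $\mathbb R^3$. The function $f$ depends measurably on $c$, on the rays $(x_i-c)/|x_i-c|$, and on independent coin tosses.

Margins and labels are defined as before.

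**Claim 6:** For finite $n$, Claim 2 holds in both of these settings.

Appendix 3 reduces each case to the orthographic one.

## 6 Conclusion

We have established the following limits on recognition without models.

- If errors are pooled over neighboring objects, discrimination is impossible at every error fraction below 100%.
- For a measurable function with arbitrary errors, a fixed positive margin forces almost all objects in a class to share a label. The exact threshold for the error rate is 50%. The impossibility persists for grey level and perspective images under the density assumptions of Section 5.
- For Gaussian objects and uniform views, a fixed discrimination power forces a fraction $\exp(-O(\delta^{-2}))$ of the objects to be $\delta$-ambiguous, however many points they have. When the viewing direction is available to the function, no polynomial lower bound holds.

## Appendix 1

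This appendix proves the Lemma. We begin with an estimate for tensor powers of a random projection.

**Claim 7:** If $\theta$ is uniform on the sphere, then for every $k\ge0$ the operator norm on $(\mathbb R^3)^{\otimes k}$ satisfies
$$\big\|\mathbb E\,P_\theta^{\otimes k}\big\|\le\frac{2}{\sqrt{k+1}}.$$

**Proof:** Let $v$ be a uniform unit vector in $\mathbb R^2$ or $\mathbb R^3$. Then $\mathbb E(vv^T)^{\otimes j}=VV^*$, where $V\varphi=\mathbb E[\varphi(v)v^{\otimes j}]$. The integral operator $V^*V$ has kernel $(v\cdot v')^j$. By Schur's test,
$$\|\mathbb E(vv^T)^{\otimes j}\|\le\mathbb E|v_1|^j.\tag{2}$$
In $\mathbb R^3$ the right side is $1/(j+1)$. In $\mathbb R^2$ it is $c_j=\mathbb E\tau^j$, where $\tau=|\cos\alpha|$ for a uniform angle $\alpha$.

The $c_j$ decrease and satisfy Wallis' identity $c_jc_{j-1}=2/(\pi j)$. Hence $c_j^2\le2/(\pi j)\le1/(j+1)$ for $j\ge2$. As $c_0=1$ and $c_1=2/\pi$, we have $c_j\le(j+1)^{-1/2}$ for all $j$.

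Take a uniformly random orthonormal frame $(w,u,\theta)$, so that $P_\theta=ww^T+uu^T$. Given $w$, the vector $u$ is uniform on the unit circle in $w^\perp$. Expand $P_\theta^{\otimes k}$ into $2^k$ terms, and consider a term with $j$ factors $uu^T$. By (2), its average over $u$ is at most $c_j$ times the same term with each $uu^T$ replaced by $P_w$, in the positive semidefinite order. Summing the terms,
$$\mathbb E_uP_\theta^{\otimes k}\preceq\mathbb E_\tau(ww^T+\tau P_w)^{\otimes k}=\mathbb E_\tau\big(\tau I+(1-\tau)ww^T\big)^{\otimes k}.$$
Expand again, average over $w$, and use (2) in $\mathbb R^3$:
$$\|\mathbb EP_\theta^{\otimes k}\|\le\mathbb E_\tau\sum_{j=0}^k\binom kj\frac{\tau^{k-j}(1-\tau)^j}{j+1}=\mathbb E_\tau\frac{1-\tau^{k+1}}{(k+1)(1-\tau)}=\frac1{k+1}\sum_{j=0}^kc_j.$$
The last sum is at most $2\sqrt{k+1}$. □

**Proof of the Lemma:** We use the Hermite, or Wiener chaos, decomposition (Janson 1997, Chapters 2 and 4). The square integrable functions of $X$ form an orthogonal sum $\bigoplus_{k\ge0}\mathcal H_k$. Write $g_k$ for the component of $g$ in $\mathcal H_k$. Two standard facts hold for every $n\le\infty$.

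(i) $\mathcal H_k$ is isometric to the space of symmetric tensors in $(\mathbb R^3\otimes\ell^2_n)^{\otimes k}$. The conditional expectation $\Pi_\theta$ given $P_\theta X$ preserves $\mathcal H_k$ and acts on it as $(P_\theta\otimes I)^{\otimes k}$.

(ii) $\mathbb E|g(X)-g(X\cos\phi+X'\sin\phi)|^2=2\sum_{k\ge1}(1-\cos^k\phi)\|g_k\|^2$.

Both apply coordinatewise to vector-valued functions. After reordering the tensor factors, the operator in (i) is $P_\theta^{\otimes k}\otimes I$. Claim 7 therefore gives, for $h\in\mathcal H_k$,
$$\mathbb E_\omega\|\Pi_{\theta(\omega)}h\|^2\le\frac{2B}{\sqrt{k+1}}\|h\|^2.\tag{3}$$

Partition $\mathbb R$ into finitely many intervals $J$. Let $u_\omega(x)$ be the unit vector whose coordinates are the indicators of the events $f_\omega(x)\in J$. Put $g=\mathbb E_\omega u_\omega$. Since $\Pi_{\theta(\omega)}u_\omega=u_\omega$, the Cauchy–Schwarz inequality and (3) give
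$$\|g_k\|^2=\mathbb E_\omega\langle u_{\omega,k},\Pi_{\theta(\omega)}g_k\rangle\le\big(\mathbb E_\omega\|u_{\omega,k}\|^2\big)^{1/2}\Big(\frac{2B}{\sqrt{k+1}}\Big)^{1/2}\|g_k\|.$$
As $\sum_k\|u_{\omega,k}\|^2=1$, it follows that
$$\sum_k\sqrt{k+1}\,\|g_k\|^2\le2B.\tag{4}$$

Next,
$$\sum_{m\ge1}\Big(1-\cos^k\frac\pi{2m}\Big)\le\int_0^\infty\min\Big(1,\frac{k\pi^2}{8s^2}\Big)ds=\pi\sqrt{k/2}.$$
Together with (ii) and (4), this yields
$$\sum_{m\ge1}\mathbb E|g(X)-g(X^{(m)})|^2\le2\sqrt2\,\pi B<9B.\tag{5}$$

Finally, let the partition run through a nested sequence that separates points. For two objects $x,y$, let $\nu$ be the law of $f_\omega(x)$ minus the law of $f_\omega(y)$. Then
$$|g(x)-g(y)|^2=(\nu\otimes\nu)\Big(\bigcup_JJ\times J\Big).$$
The sets on the right decrease to the diagonal, so this quantity tends to $\sum_a\nu(\{a\})^2=d(x,y)^2$. Fatou's lemma applied to (5) completes the proof. □

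## Appendix 2

This appendix proves Claim 5. We construct a planar region whose boundary does not stay close to any line for long, and then apply the inversion formula of tomography. Random sets that meet thin tubes sparsely appear in Shmerkin & Suomala (2012) and Orponen (2013). The moment computation below follows the local nondeterminism method of Berman (1973). The letter $C$ denotes absolute constants.

**Claim 8:** For every large integer $N$ there is a 2-Lipschitz function $W$ with $|W|\le1/N$ and the following property. Put
$$A=\{(s,t):|t-W(s)|<1-|s|\},\qquad\epsilon=2^{-N-3},$$
and let $T$ be the closed $\epsilon$-neighborhood of $\partial A$. Then every line meets $T$ in length at most $CN^3\epsilon$.

**Proof:** Let $r=2^{-N}$. With independent $\xi_{j,i}$ uniform on $[-1,1]$, define
$$W(s)=\frac1N\sum_{j=1}^N\sum_{i\in\mathbb Z}\xi_{j,i}\,\big(2^{-j}-|s-i2^{-j}|\big)_+.$$
This function is 2-Lipschitz and bounded by $1/N$. For a fixed continuous $\psi$, let $Z$ be the measure of the set
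$$Q=\{s\in[-1,1]:|W(s)-\psi(s)|\le r\}.$$

Take $s_1<\dots<s_N$ in $[-1,1]$ and consider a gap $v=s_l-s_{l-1}\ge2r$. Let $j\ge1$ be least with $2^{1-j}\le v$. Then $j\le N$ and $2^{-j}\ge v/4$. The tent function of level $j$ centered nearest to $s_l$ is at least $v/8$ at $s_l$, and it vanishes at $s_1,\dots,s_{l-1}$.

Condition on all the coefficients except the one of this tent. This determines whether the earlier points lie in $Q$, and leaves probability at most $\min(1,8Nr/v)$ that $s_l\in Q$. For $v<2r$ the same bound is trivial. For large $N$,
$$\int_0^2\min(1,8Nr/v)\,dv\le8N^2r.$$
Multiplying the conditional bounds and integrating, we obtain
$$\mathbb EZ^N\le2\,N!\,(8N^2r)^{N-1}\le2^N(8N^3r)^N.$$
Hence $\Pr[Z>128N^3r]\le8^{-N}$.

Apply this to the $O(4^N)$ functions $\psi(s)=as+b\mp(1-|s|)$ with $a,b\in(r/2)\mathbb Z$, $|a|\le6$ and $|b|\le9$. For large $N$, some realization of $W$ has $Z\le128N^3r$ for all of them. Fix it, and put $W_\pm(s)=W(s)\pm(1-|s|)$. Rounding $a$ and $b$ to the grid gives
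$$\big|\{s\in[-1,1]:|W_\pm(s)-as-b|\le r/2\}\big|\le128N^3r\tag{6}$$
for all $|a|\le6$ and $|b|\le9$. For $|a|\le6$ and $|b|>9$ the set is empty.

The functions $W_\pm$ are 3-Lipschitz. So every $(s,t)\in T$ satisfies $|s|\le1+\epsilon$, and $|t-W_\pm(s)|\le4\epsilon=r/2$ for one of the signs. For lines of slope at most 6 in absolute value, the claim now follows from (6). Along a steeper or vertical line, $t-W_\pm(s)$ is monotone and changes at rate at least $1/3$ per unit length. Such a line meets $T$ in length at most $6r$. □

**Proof of Claim 5:** Let $G$ be the convolution of the indicator $1_A$ with a standard mollifier of radius $\epsilon$. Outside $T$, the function $G$ equals $1_A$ and its derivatives vanish. Its first and second derivatives are bounded by $C/\epsilon$ and $C/\epsilon^2$.

For a unit vector $u\in\mathbb R^2$, let $R_u(s)$ be the integral of $G$ over the line $u\cdot z=s$. By Claim 8,
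$$|R_u|\le C,\qquad|R_u'|\le CN^3,\qquad|R_u''|\le CN^3/\epsilon.$$
Define
$$h_u(s)=\frac1{2\pi}\int_0^\infty\frac{2R_u(s)-R_u(s+v)-R_u(s-v)}{v^2}\,dv.$$
Splitting the integral at $\epsilon$ and at 1 shows that $|2h_u-1|\le C_0N^4$ for an absolute constant $C_0$.

The Fourier transform of $h_u$ is $\frac12|\lambda|\widehat R_u(\lambda)=\frac12|\lambda|\widehat G(\lambda u)$. Fourier inversion in polar coordinates gives the filtered backprojection formula
$$G(z)=\mathbb E_u\,h_u(u\cdot z),$$
with $u$ uniform on the circle.

Let $N$ be the largest integer with $C_0N^4\le1/\delta$. Given $\theta$, let $u$ be the unit vector along $(0,0,1)\times\theta$. It is uniform on the horizontal circle, and $u\cdot x_1=u\cdot P_\theta x_1$. Let $f$ return $\pm1$ at random, with mean
$$\delta\big(2h_u(u\cdot P_\theta x_1)-1\big)\in[-1,1].$$
If $z$ is the horizontal part of $x_1$, then $p_1(x)-p_{-1}(x)=\delta(2G(z)-1)$. Every object with $z\notin T$ thus has margin $\delta$, and its label is $+1$ exactly when $z\in A$.

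The area of $T$ is at most $C\epsilon$, so $\eta\le C2^{-N}\le\exp(-c\delta^{-1/4})$ for small $\delta$. As $N\to\infty$, the Gaussian measure of $A$ tends to that of the square $|s|+|t|<1$, which is $q=0.27\ldots$. Hence $\kappa\to2q(1-q)>1/3$. □

## Appendix 3

This appendix proves Claim 6. By connectedness we may work in a product of balls in which almost every object has margin $\delta$. It is enough to show that the label is almost everywhere constant in each factor, for almost every choice of the other factors. One then passes between two independent random objects by changing one factor at a time.

**Grey level images.** The two factors are $x$ and $v=(v_1,\dots,v_n)$. For fixed $v$, the intensities are functions of $\omega$, so Claim 2 applies to $x$.

For fixed $x$, add to the viewing condition a direction $\theta'$ chosen uniformly on the circle perpendicular to $\ell$. A uniform $\ell/|\ell|$ would make $\theta'$ uniform, so under our assumption $\theta'$ has a density. Since $\ell\cdot v_i=\ell\cdot P_{\theta'}v_i$, the output is a recognition function of the "object" $v$ viewed along $\theta'$. So Claim 2 applies to $v$ as well.

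**Perspective images.** The factors are the individual points. Fix all but one, called $z$, in such a way that almost every $z$ in its ball gives margin $\delta$. It suffices to show that the label is almost everywhere constant near an arbitrary position $z_0$ in this ball.

Let $\rho$ be the density of the camera center. Choose a bounded, compactly supported density $\rho_0$ that vanishes near $z_0$ and satisfies $\|\rho-\rho_0\|_1\le\delta/8$. Put
$$\rho_z(c)=\rho_0(c)\,\frac{|c-z_0|^2}{|c-z|^2}.$$
For $z$ in a small ball around $z_0$ we have $\|\rho_z-\rho\|_1\le\delta/4$, and $(z-c)\cdot(z_0-c)>0$ on the support of $\rho_0$. Choose $L$ with $|c|<L$ on this support, and $\lambda>0$ with $\lambda\rho_0(c)|c-z_0|^2\le1$ everywhere.

We define an orthographic recognition function for the one-point object $z$. Take $\theta$ uniform on the sphere and $s$ uniform in $[-L,L]$, and put $c=P_\theta z+s\theta$.

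- With probability $\lambda\rho_0(c)|c-z_0|^2$, return the value of the perspective function for the camera center $c$. This needs only $\theta$, $s$ and $P_\theta z$: the other points are fixed, and the ray to $z$ is whichever of $\pm\theta$ has positive inner product with $z_0-c$.
- Otherwise, return a uniform random number in $[0,1]$. This adds nothing to the probability of any single value.

By polar coordinates around $z$, the point $c$ has density $1/(4\pi L|c-z|^2)$ on $\{|c|<L\}$. The centers used in the first case therefore have density $\lambda\rho_z/(4\pi L)$. The probability of each value $a$ is thus $\lambda/(4\pi L)$ times a number within $\delta/4$ of its probability under the perspective function.

So the new function has the same labels, with margin $\lambda\delta/(8\pi L)$. By Claim 2, the label is constant almost everywhere near $z_0$. □

## References

- Azzam, J., Hickman, J. and Li, S. 2016. Some remarks on the Lipschitz regularity of Radon transforms. arXiv:1609.06619.
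- Berman, S.M. 1973. Local nondeterminism and local times of Gaussian processes. *Indiana Univ. Math. J.*, 23, 69–94.
- Brezis, H. 2002. How to recognize constant functions. Connections with Sobolev spaces. *Russian Math. Surveys*, 57, 693–708.
- Burns, J.B., Weiss, R.S. and Riseman, E.M. 1993. View variation of point-set and line-segment features. *IEEE Trans. on PAMI*, 15(1), 51–68.
- Chen, H.F., Belhumeur, P.N. and Jacobs, D.W. 2000. In search of illumination invariants. *Proc. CVPR*.
- Clemens, D. and Jacobs, D.W. 1991. Space and time bounds on indexing 3-D models from 2-D images. *IEEE Trans. on PAMI*, 13(10), 1007–1017.
- Figalli, A. and Jerison, D. 2014. How to recognize convexity of a set from its marginals. *J. Funct. Anal.*, 266; arXiv:1502.06511.
- Janson, S. 1997. *Gaussian Hilbert Spaces.* Cambridge University Press.
- Kechris, A.S. 1995. *Classical Descriptive Set Theory.* Springer.
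- Kindler, G. and O'Donnell, R. 2012. Gaussian noise sensitivity and Fourier tails. *Proc. IEEE Conf. on Computational Complexity*.
- Moses, Y. and Ullman, S. 1991. Limitations of non model-based recognition schemes. *A.I. Memo No. 1301, M.I.T.* Also in *Proc. ECCV*, 1992.
- Moses, Y. and Ullman, S. 1998. Generalization to novel views: universal, class-based, and model-based processing. *Int. J. Computer Vision*, 29(3), 233–253.
- Natterer, F. 1986. *The Mathematics of Computerized Tomography.* Teubner and Wiley.
- Orponen, T. 2013. On the tube-occupancy of sets in $\mathbb R^d$. arXiv:1311.7340.
- Shmerkin, P. and Suomala, V. 2012. Sets which are not tube null and intersection properties of random measures. arXiv:1204.5883.
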